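# Coupling Conditions for Clarke Subgradients of Nonconvex Sums: A Sharp Connectedness Assumption

Claude

*Autonomous unpublished manuscript*

We ask which property of convex functions accounts for the coupling conditions in Penot's qualification-free sum rule. Consider $k$ lower semicontinuous functions, each continuous on its domain or tangentially regular. We show that the rule holds with Clarke subgradients if every $(k-1)$-dimensional cube lying near one of the epigraphs can be pushed into it by a displacement proportional to its distance. For every $k\ge2$, the number $k-1$ cannot be lowered, even for one of the terms and even for semialgebraic data.

Let $f=f_1+\dots+f_k$ be a sum of closed proper convex functions on a Banach space. By a theorem of Penot [10], stated there for $k=2$, every subgradient of $f$ at $x_0$ is a weak\* limit of sums $\sum_i x_{i,n}^*$, where $x_{i,n}^*\in\partial f_i(x_{i,n})$ and, for each $i$,

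$$x_{i,n}\to x_0,\qquad f_i(x_{i,n})\to f_i(x_0), \tag{0.1}$$

$$\langle x_{i,n}^*,x_{i,n}-x_0\rangle\to0. \tag{0.2}$$

No qualification condition is needed; see also [8], [15]. Penot had nonsmooth analysis in view, and argued in [10, Remark 2.4] that the coupling condition (0.2) should be added to the usual conditions (0.1). This raises the question of how much of convexity (0.2) really uses.

Nonconvex sum rules with (0.1) alone are classical ([4], [7]; see [6] for recent developments). Their refinements in [2] and [9] control the products $\|x_{i,n}^*\|\,\|x_{i,n}-x_{j,n}\|$. They cannot give (0.2), because the two requirements are already incompatible for two algebraic curves in the plane (Remark 2.3). We know of no published rule giving (0.2) for several nonconvex terms.

The answer turns out to be topological, and it depends on the number of terms. For one term no connectedness is needed. For two terms it suffices that nearby points of each epigraph be joined in it by paths of comparable diameter. For three terms one also fills loops, and so on (Theorem 2.1). Each step of this scale is needed (Theorem 2.4).

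To obtain the rule we dilate the terms independently about $x_0$, move a whole cube of dilation factors at once, and use Brouwer's theorem to make the factors equal again. The device of gluing approximate Clarke tangent vectors and then retracting onto the set comes from the equilibrium theory of Ben-El-Mechaiekh and Kryszewski [1].

## 1. Preliminaries

Let $C$ be a closed subset of a real Banach space $Z$, with distance function $d_C$. The Clarke derivative $d_C^\circ(z;w)$ is upper semicontinuous in $(z,w)$ and sublinear in $w$ (see [3]). The Clarke tangent cone at $z\in C$ is $T(C,z):=\{w: d_C^\circ(z;w)\le0\}$, and the Clarke normal cone $N(C,z)$ is its polar. In finite dimensions, $T(C,z)$ is the lower limit of the contingent cones at points of $C$ tending to $z$, and $N(C,z)$ is the closed convex hull of the limits of Fréchet normals at such points [12, Theorems 6.26 and 6.28].

Functions take values in $\mathbb R\cup\{\infty\}$. If $g$ is lower semicontinuous (l.s.c.) with epigraph $E_g$, its Clarke subdifferential is

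$$\partial g(y):=\{y^*:(y^*,-1)\in N(E_g,(y,g(y)))\}.$$

We call $g$ *tangentially regular* if the Clarke and contingent cones of $E_g$ agree at all its points. Closed convex functions have this property. The Fréchet subdifferential is denoted by $\partial_F$, and $B(z,\rho)$ is a closed ball. We set $Q_m:=[-1,1]^m$, so that $Q_0$ is a point.

**Definition 1.1.** The set $C$ is *$m$-retractible* at $z_0\in C$ if there are $\lambda,\rho>0$ with the following property. For every continuous $\varphi:Q_m\to B(z_0,\rho)$ and every $\delta>\max d_C\circ\varphi$, there is a continuous $\psi:Q_m\to C$ with $\|\psi-\varphi\|_\infty\le\lambda\delta$.

In the next lemma, case b) with $\Sigma=\emptyset$ is the local form of the $\mathcal L$-retracts of [1]. Case c) is a form of the linear local connectedness used in metric geometry (see [13]).

**Lemma 1.2.** *The set $C$ is $m$-retractible at $z_0$ in each of the following cases, where $U$ is a neighborhood of $z_0$ and $\lambda$ is a constant.*

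a) *$m=0$, or $C$ is convex.*

b) *There is a continuous $r:U\setminus\Sigma\to C$ with $\|r(z)-z\|\le\lambda d_C(z)$. Here either $\Sigma=\emptyset$, or $Z$ is finite dimensional and $\Sigma$ is a finite union of smooth submanifolds of codimension greater than $m$.*

c) *For $0\le j<m$, every continuous map of the $j$-sphere into $C\cap U$ extends to a continuous map of the $(j+1)$-ball into $C$, the diameter of the image being multiplied by at most $\lambda$.*

*Moreover, $m$-retractibility is preserved by finite products and by bi-Lipschitz homeomorphisms between open neighborhoods of the base points.*

**Proof.** Since $d_C\circ\varphi\le\rho$, only $\delta\le2\rho$ has to be considered. For small $\rho$, all the maps below therefore stay near $z_0$.

a) The case $m=0$ is obvious. If $C$ is convex, each point of $Q_m$ has a neighborhood on which $\varphi$ is within $\delta$ of a fixed point of $C$. Glue these points by a partition of unity.

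b) If $\Sigma=\emptyset$, take $\psi=r\circ\varphi$. Otherwise approximate $\varphi$ by a polynomial map $\varphi_1$. The set of differences $\Sigma-\varphi_1(\mathbb R^m)$ has measure zero, so some small translate $\varphi_2$ of $\varphi_1$ misses $\Sigma$ and satisfies $\|\varphi_2-\varphi\|_\infty<\delta$. Then $r\circ\varphi_2$ is within $(2\lambda+1)\delta$ of $\varphi$.

c) Triangulate $Q_m$ so that $\varphi$ oscillates by less than $\delta$ on each simplex. Send each vertex $q$ to a point of $C$ within $\delta$ of $\varphi(q)$, and extend over the successive skeletons. The images of edges have diameter at most $3\lambda\delta$, and each further step multiplies this bound by at most $2\lambda$.

For products one works componentwise. For a bi-Lipschitz map $H$, one approximates $H\circ\varphi$ and composes the result with $H^{-1}$. □

Consequently, the following sets are $m$-retractible for every $m$:

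- closed convex sets;
- $C^1$ submanifolds;
- sets which are locally epigraphs of Lipschitz functions in some linear coordinates;
- prox-regular subsets of a Hilbert space, whose metric projection is locally single-valued and continuous [11].

On the other hand, the slit plane $\{(s,t):|s|\ge t_+^2\}$ is not $1$-retractible at $0$. Indeed, the segment from $(-t,t)$ to $(t,t)$ lies within $t^2$ of it, whereas a path in the set can cross the axis $s=0$ only at a nonpositive height.

## 2. The main results

We treat sums and compositions together.

**Theorem 2.1.** *For $i=1,\dots,k$, let $A_i:X\to Y_i$ be a continuous linear operator between Banach spaces, and let $g_i$ be l.s.c. on $Y_i$ and finite at $\bar y_i:=A_ix_0$. Suppose that*

(i) *$E_{g_i}$ is $(k-1)$-retractible at $(\bar y_i,g_i(\bar y_i))$;*

(ii) *$g_i$ is continuous on its domain or tangentially regular.*

*Let $f:=\sum_i g_i\circ A_i$ and $x_0^*\in\partial_Ff(x_0)$. Then there are nets $(y_{i,n})$, $(y_{i,n}^*)$ with $y_{i,n}^*\in\partial g_i(y_{i,n})$ such that $\sum_iA_i^Ty_{i,n}^*\to x_0^*$ weak\* and, for each $i$,*

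$$y_{i,n}\to\bar y_i,\qquad g_i(y_{i,n})\to g_i(\bar y_i),\qquad\langle y_{i,n}^*,y_{i,n}-\bar y_i\rangle\to0.$$

*If $X$ is reflexive and the $g_i$ are weakly sequentially l.s.c., the same holds with sequences and with norm convergence of the sums.*

Closed convex functions satisfy all these assumptions. Thus the theorem contains the decompositions given by Theorems 2.2 and 2.3 of [10].

**Proof.** We may suppose $x_0=0$ and $g_i(0)=0$. Write $E_i:=E_{g_i}$ and $d_i:=d_{E_i}$, using the maximum norm on $Y_i\times\mathbb R$. Let $K$ be the symmetric convex hull of a nonempty finite subset of $X$ or, under the last assumptions of the statement, the unit ball of $X$. Given $\varepsilon>0$, it suffices to find $y_i$ and $y_i^*\in\partial g_i(y_i)$ with $\|(y_i,g_i(y_i))\|\le\varepsilon$ and

$$\max_{v\in K}\Big\langle x_0^*-\sum_iA_i^Ty_i^*,v\Big\rangle+\sum_i|\langle y_i^*,y_i\rangle|<\varepsilon. \tag{2.1}$$

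Suppose there are none. Let $\lambda,\rho$ be constants in Definition 1.1 valid for all the $E_i$, and set

$$\delta:=\min\Big(\frac{\varepsilon}{4k},\frac\rho2\Big),\qquad E:=\prod_i\big(E_i\cap B(0,\delta)\big).$$

*Step 1: directions of descent.* We claim that for each $e=(e_i)\in E$, with $e_i=(y_i,r_i)$, there are $v\in K$, $a\in[-1,1]^k$ and $b\in\mathbb R^k$ such that

$$\sum_ib_i\le\langle x_0^*,v\rangle-\varepsilon \tag{2.2}$$

and $w_i:=(A_iv+a_iy_i,b_i)\in T(E_i,e_i)$ for all $i$.

If $(0,-1)\in T(E_j,e_j)$ for some $j$, take $v=0$, $a=0$, $b_j=-\varepsilon$ and $b_i=0$ for $i\ne j$. By (ii), this covers the case $r_j>g_j(y_j)$: then $(0,-1)$ is a contingent direction, and if $g_j$ is continuous on its domain, $E_j$ coincides with $\operatorname{dom}g_j\times\mathbb R$ near $e_j$. It also covers the case $r_j=g_j(y_j)$, $\partial g_j(y_j)=\emptyset$, in which all normals are horizontal.

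In the remaining case, $r_i=g_i(y_i)$ and $\partial g_i(y_i)\neq\emptyset$ for all $i$, and $T(E_i,e_i)$ is the epigraph of the support function of $\partial g_i(y_i)$. The left side of (2.1) is the maximum of

$$\langle x_0^*,v\rangle-\sum_i\langle y_i^*,A_iv+a_iy_i\rangle$$

over the weakly compact convex set $K\times[-1,1]^k$. This expression is affine in $(y_i^*)$, and affine and weakly continuous in $(v,a)$. By the minimax theorem [5], some $(v,a)$ makes it at least $\varepsilon$ for all $y_i^*\in\partial g_i(y_i)$. The claim follows with

$$b_i:=\sup\{\langle y^*,A_iv+a_iy_i\rangle:y^*\in\partial g_i(y_i)\}.$$

*Step 2: a continuous choice.* Fix $0<\kappa\le\min(1,\varepsilon/(4k))$ and put $\eta:=\kappa/(12\lambda)$. By upper semicontinuity, a triple $(v,a,b)$ chosen at one point of $E$ satisfies $d_i^\circ(e_i;w_i)<\eta$ at all nearby points. These inequalities and (2.2) are convex in $(v,a,b)$. A locally finite partition of unity on the metric space $E$ thus gives a continuous map $e\mapsto(v,a,b)\in K\times[-1,1]^k\times\mathbb R^k$ satisfying (2.2) and

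$$d_i^\circ(e_i;w_i(e))<\eta. \tag{2.3}$$

Call $h>0$ *admissible* on a set $M\subset E$ if

$$d_i(e_i+\theta w_i(e))\le\eta\theta,\qquad\theta\|w_i(e)\|\le\delta$$

for all $i$, all $e\in M$ and all $\theta\in[0,2h]$. Every compact $M$ has an admissible $h$. Indeed, the $w_i$ are bounded on $M$. If the first inequality failed along $e^n\to e$ and $\theta_n\to0_+$, then $d_i(e_i^n)=0$ and the Lipschitz property of $d_i$ would give $d_i^\circ(e_i;w_i(e))\ge\eta$, contrary to (2.3).

*Step 3: moving a cube.* Let $R\ge1$ bound $\|v\|$, $\|A_iv\|$ and $|\langle x_0^*,v\rangle|$ on $K$. Choose $\tau\in(0,1/2]$, independently of $\kappa$, so that $4R\tau\le\delta$ and

$$f(u)\ge\langle x_0^*,u\rangle-\frac{\varepsilon}{4R}\|u\|\quad\text{for }\|u\|\le R\tau, \tag{2.4}$$

$$g_i(y)\ge-\frac{\delta}{16k}\quad\text{for }\|y\|\le4R\tau. \tag{2.5}$$

On $Q:=Q_{k-1}$ set $\sigma_i^0(q):=2+q_i$ for $i<k$, and $\sigma_k^0(q):=2$. A *state at time* $t\in[0,\tau]$ consists of continuous maps $x:Q\to tK$, $\sigma_i:Q\to\mathbb R$ and $e_i=(y_i,r_i):Q\to E_i$ such that, on $Q$,

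$$|\sigma_i-\sigma_i^0|\le t,\qquad\|\sigma_iy_i-A_ix\|\le\kappa t,\qquad\sum_i\sigma_ir_i\le\langle x_0^*,x\rangle-\frac{\varepsilon t}2. \tag{2.6}$$

At time $0$ we have the state $x=0$, $\sigma_i=\sigma_i^0$, $e_i=0$.

For any state, $e=(e_i)$ takes its values in $E$. Indeed, $\sigma_i\in[1/2,4]$, so $\|y_i\|\le4R\tau\le\delta$. Then (2.5) gives $r_i\ge-\delta/(16k)$, and (2.6) gives $\sigma_ir_i\le R\tau+\delta/4\le\delta/2$. Hence $|r_i|\le\delta$.

Given a state at time $t<\tau$, let $h$ be the largest number in $(0,\tau-t]$ which is admissible on $e(Q)$. Evaluating $v,a,b,w_i$ at $e(q)$, set

$$x':=x+hv,\qquad\sigma_i':=\sigma_i-ha_i,\qquad\tilde e_i:=e_i+\frac h{\sigma_i'}\,w_i.$$

Since $\sigma_i'\in[1/2,4]$, we have $\|\tilde e_i\|\le2\delta\le\rho$ and $d_i(\tilde e_i)\le2\eta h$. By (i), there are continuous maps $e_i':Q\to E_i$ with $\|e_i'-\tilde e_i\|\le3\lambda\eta h=\kappa h/4$. Since

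$$\sigma_i'\tilde e_i=\sigma_ie_i+h(A_iv,\;b_i-a_ir_i),$$

we obtain

$$\|\sigma_i'e_i'-\sigma_ie_i-h(A_iv,\;b_i-a_ir_i)\|\le\kappa h. \tag{2.7}$$

Together with (2.2) and $k\delta+k\kappa\le\varepsilon/2$, this shows that $(x',\sigma',e')$ is a state at time $t+h$.

Iterating from time $0$, we reach time $\tau$ in finitely many steps. Suppose not. Then the steps $h_n$ are summable. At each step $\sigma_i$ changes by at most $h_n$ and, by (2.7), $\sigma_iy_i$ changes by at most $2Rh_n$. Hence the successive maps $y_i$ converge uniformly on $Q$. As the $r_i$ are bounded, all the successive sets $e(Q)$ lie in one compact subset of $E$. Some $\bar h>0$ is admissible on it, so $h_n\ge\bar h$ for all $n$, which is absurd.

*Step 4: equal dilation factors.* For the state at time $\tau$, the continuous map

$$q\mapsto\big(q_i-\sigma_i(q)+\sigma_k(q)\big)_{i<k}$$

sends $Q$ into $[-2\tau,2\tau]^{k-1}\subset Q$. By Brouwer's theorem it has a fixed point, at which all the $\sigma_i$ have a common value $\sigma\in[3/2,5/2]$. We have thus found $x\in\tau K$ and $y_i\in Y_i$ with

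$$\|\sigma y_i-A_ix\|\le\kappa\tau,\qquad\sigma\sum_ig_i(y_i)\le\langle x_0^*,x\rangle-\frac{\varepsilon\tau}2.$$

Let $\kappa\to0$ along a sequence for which $\sigma\to\bar\sigma$ and $x/\sigma\to u$. The latter convergence is in norm for the first choice of $K$ and weak for the second. Then $y_i\to A_iu$ in the same sense, and lower semicontinuity gives

$$f(u)\le\langle x_0^*,u\rangle-\frac{\varepsilon\tau}{2\bar\sigma},\qquad\|u\|\le\frac{R\tau}{\bar\sigma}.$$

This contradicts (2.4). □

For the usual nonconvex constraint sets, the conclusion involves Fréchet normals only.

**Corollary 2.2.** *Let $C_1,\dots,C_k$ be closed subsets of a Euclidean space. Suppose that near $x_0$ each of them is convex, prox-regular or a $C^1$ submanifold. Let $x_0$ be a local minimizer on $\bigcap_iC_i$ of a function $\varphi$ differentiable at $x_0$. Then there are sequences $x_{i,n}\to x_0$ in $C_i$ and Fréchet normals $x_{i,n}^*$ to $C_i$ at $x_{i,n}$ which satisfy (0.2) and $\varphi'(x_0)+\sum_ix_{i,n}^*\to0$.*

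**Proof.** Apply Theorem 2.1 to the indicator functions, with $x_0^*=-\varphi'(x_0)$. Their epigraphs $C_i\times\mathbb R_+$ satisfy (i) by Lemma 1.2. For such sets, Clarke and Fréchet normals coincide near $x_0$. □

**Remark 2.3.** Take $C_1=\{(s,s^2):s\in\mathbb R\}$, $C_2=\{(s,s^2+s^4):s\in\mathbb R\}$ and $x_0=0$. Let $x_1,x_2\to0$ be points of these curves with abscissas $a,b$. Suppose the normals $x_1^*=\lambda(2a,-1)$ and $x_2^*=\mu(2b+4b^3,-1)$ have a sum tending to $(1,0)$. Then $2\mu(b-a)+4\mu b^3\to1$. If also $\|x_2^*\|\,\|x_1-x_2\|\to0$, then $4\mu b^3\to1$, so that

$$|\langle x_2^*,x_2\rangle|=|\mu|(b^2+3b^4)\to\infty.$$

The sequences of Corollary 2.2 are therefore necessarily different from those of [2] and [9].

We now show that the order $k-1$ in (i) cannot be lowered for even one term, however large the order assumed for the others.

**Theorem 2.4.** *Let $k\ge2$ and $N\ge2$. In the Euclidean space of dimension $1+(k-1)(3N+2)$ there are closed semialgebraic sets $C_1,\dots,C_k$ and a linear form $x_0^*$ such that:*

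a) *$\bigcap_iC_i=\{0\}$, so that $x_0^*$ is a Fréchet normal to the intersection;*

b) *at $0$, the sets $C_1,\dots,C_{k-1}$ are $(N-2)$-retractible and $C_k$ is $(k-2)$-retractible;*

c) *whenever $x_{i,n}\to0$ in $C_i$, $x_{i,n}^*\in N(C_i,x_{i,n})$ and $\sum_ix_{i,n}^*\to x_0^*$, one has*

$$\max_{i<k}|\langle x_{i,n}^*,x_{i,n}\rangle|\to\infty.$$

The construction starts from a continuous multifunction of a ball without fixed points. Such multifunctions are classical (see [14]); ours must in addition have large Clarke tangent cones.

**Lemma 2.5.** *For $N\ge2$ there are constants $\ell,L>0$ and a closed semialgebraic set $S\subset\mathbb R\times\mathbb R^N\times\mathbb R^N$ containing $0$ such that:*

a) *every $(t,z,w)\in S\setminus\{0\}$ satisfies $t>0$, $|z|\le2t$, $|w|=t^2$ and $|z/t-w/t^2|\ge\ell$;*

b) *for every $(t,z,w)\in S$ and every $u\in\mathbb R^N$ with $|u|\le2$, there is $\omega$ with $|\omega|\le Lt$ and $(1,u,\omega)\in T(S,(t,z,w))$;*

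c) *$S$ is $(N-2)$-retractible at $0$.*

**Proof.** Let $\chi(r):=\frac14(r-\frac12)_+^2$, so that $\chi<1$ on $[0,2]$. For $0<|\zeta|\le2$ put $\hat\zeta:=\zeta/|\zeta|$ and

$$\Omega(\zeta):=\{v\in\mathbb R^N:|v|=1,\ |v-\hat\zeta|\ge\chi(|\zeta|)\}.$$

Let $\Omega(0)$ be the unit sphere. Thus $\Omega(\zeta)$ is the sphere with an open cap removed, the cap being empty for $|\zeta|\le1/2$. The multifunction $\Omega$ is Lipschitz for the Hausdorff distance. Set

$$S:=\{0\}\cup\{(t,z,t^2v):t>0,\ |z|\le2t,\ v\in\Omega(z/t)\}.$$

a) The graph of $\Omega$ is compact, and it misses the diagonal because $\chi(1)>0$. This gives $\ell$.

b) Suppose first that $t>0$. Use the coordinates $(t,z,v)$, with $v=w/t^2$, and write $\zeta=z/t$. It suffices to find a Clarke tangent vector $(1,u,\dot v)$ with $|\dot v|=O(1/t)$, for then $\omega=2tv+t^2\dot v=O(t)$. Motion in the direction $(1,u)$ preserves the inequality $|z|\le2t$, and gives $\zeta$ a velocity of norm at most $4/t$.

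If $|\zeta|<1/2$ or $|v-\hat\zeta|>\chi(|\zeta|)$, the cap plays no role near the given point, and $\dot v=0$ works.

Otherwise, at the points of $S$ near the given one, let $\xi$ be the velocity of $\hat\zeta$ and define

$$\dot v:=\langle v,\hat\zeta\rangle\xi-\langle v,\xi\rangle\hat\zeta+8t^{-1}\chi'(|\zeta|)\,\mathbf n.$$

Here $\mathbf n$ is the unit vector at $v$ tangent to the great circle through $\hat\zeta$ and $v$, pointing away from $\hat\zeta$. When $v=\hat\zeta$ we have $\chi'(|\zeta|)=0$, and the last term is taken to be $0$. This field is continuous on $S$ near the given point and has size $O(1/t)$. Its first two terms form an infinitesimal rotation which moves $\hat\zeta$ with velocity $\xi$, so they do not change $|v-\hat\zeta|$.

The vector $(1,u,\dot v)$ is contingent at each of these points:

- This is clear where $|v-\hat\zeta|>\chi$.
- Where $|v-\hat\zeta|=\chi>0$, the derivative of $|v-\hat\zeta|$ is at least $4\sqrt3\,\chi'/t$, which exceeds the bound $4\chi'/t$ for the derivative of $\chi(|\zeta|)$.
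- Where $v=\hat\zeta$, we have $\dot v=\xi$, and after a time $h$ the cap has radius $O(h^2)$.

By continuity, $(1,u,\dot v)$ is a Clarke tangent vector.

At the origin, $(1,u,0)$ is contingent, and it is the limit of the vectors just found as $t\to0$. Hence it belongs to $T(S,0)$.

c) Given $(t,z,w)$ near $0$, let $(\bar t,\bar z)$ be the projection of $(t,z)$ onto the cone $\{|z|\le2t\}$; note that $\bar z\in\mathbb R_+z$. Let $\bar w$ be a point nearest to $w$ in the fiber of $S$ over $(\bar t,\bar z)$. This point is unique outside $\Sigma:=\{w\in\mathbb Rz\}$, which is a union of two submanifolds of codimension at least $N-1$.

The fibers $t^2\Omega(z/t)$ depend on $(t,z)$ in a Lipschitz way near the vertex of the cone. Hence $r(t,z,w):=(\bar t,\bar z,\bar w)$ is continuous outside $\Sigma$, and its displacement is bounded by a constant multiple of $d_S$. Apply Lemma 1.2 b). □

**Proof of Theorem 2.4.** The coordinates are $t\in\mathbb R$ and, for $j=1,\dots,k-1$, a block $(z_j,w_j,a_j,b_j,c_j)$ with $z_j,w_j,b_j\in\mathbb R^N$ and $a_j,c_j\in\mathbb R$. We write $dt$, $dz_j$, … for the coordinate forms and take $x_0^*:=dt$.

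*The sets.* Put

$$\alpha_j:=a_j-|z_j|^2-t^2,\qquad\beta_j:=b_j-tz_j,$$

$$C_j:=\{(t,z_j,w_j)\in S,\ \alpha_j=0,\ \beta_j=0,\ c_j=0\}\qquad(j<k).$$

Up to a polynomial diffeomorphism, $C_j$ is the product of $S$ with a linear subspace. It is therefore $(N-2)$-retractible at $0$.

For $t>0$ put $v_j:=w_j/t^2$ and

$$G_j:=c_j+t\big(\alpha_j-2\langle v_j,\beta_j\rangle\big),\qquad G:=(G_j)_{j<k},$$

$$\Psi:=\sum_j\Big[\alpha_j^2+|\beta_j|^2+(|v_j|^2-1)^2+\big(|z_j/t|^2-4\big)_+^2+\big(\ell^2-|z_j/t-v_j|^2\big)_+^2\Big].$$

Let $g:=(t^{10}-\Psi)_+^2$ for $t>0$, and $g:=0$ for $t\le0$. The function $g$ is of class $C^1$ on $\{t>0\}$, does not depend on $c=(c_j)$, and satisfies $0\le g\le t_+^{20}$. Define the closed semialgebraic set

$$C_k:=\{t\le0\}\cup\{t>0,\ |G|\ge g\}.$$

A nonzero point of $\bigcap_{j<k}C_j$ has $t>0$, $G=0$ and $\Psi=0$, so it is not in $C_k$. This proves a).

*Estimates.* From now on we work near $0$. On $W:=\{t>0,\ \Psi\le t^{10}\}$ the quantities $\alpha_j$, $\beta_j$ and $|v_j|-1$ are $O(t^5)$, while $z_j=O(t)$ and the derivative of $v_j$ is $O(t^{-2})$. At a point of $W$ set

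$$e_j:=v_j/|v_j|,\qquad p_j:=z_j-te_j,$$

$$\nu_j:=da_j-2\langle e_j,db_j\rangle-2\langle p_j,dz_j-e_j\,dt\rangle.$$

The form $\nu_j$ equals $d\alpha_j-2\langle e_j,d\beta_j\rangle$. Hence, on $W$,

$$|p_j|\ge\ell t/2,\qquad G_j'=dc_j+t\nu_j+O(t^4),\qquad g'=O(t^4). \tag{2.8}$$

*Retractibility of $C_k$.* Let $\phi:=(g-|G|)_+$ for $t>0$, and $\phi:=0$ for $t\le0$. This continuous function vanishes exactly on $C_k$. By (2.8), it is locally Lipschitz with a uniform constant where it is positive. Hence $\phi\le\lambda d_{C_k}$ near $0$, for some $\lambda$.

Adding $\phi\,G/|G|$ to the coordinate $c$ of the points where $\phi>0$, and leaving the other points fixed, gives a continuous map into $C_k$. It is defined outside the submanifold $\{t>0,\ G=0\}$, which has codimension $k-1$. By Lemma 1.2 b), $C_k$ is $(k-2)$-retractible at $0$, and b) is proved.

*Normals to $C_k$.* By moving $c$ one also sees that $d_{C_k}\le g$. Where $g$ vanishes, it is differentiable with derivative $0$, so the contingent cone of $C_k$ there is the whole space. Thus nonzero Fréchet normals occur only where $|G|=g>0$. Near such a point $C_k$ is a $C^1$ domain, and its normals have the form

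$$\sum_j\gamma_jG_j'+|\gamma|\,g',$$

where $\gamma$ is the $c$-component of the normal.

At a point with $t>0$ and $g=0$, limits of such normals lie in the span of the $G_j'$. At a point with $t=0$, they lie in the span of the $dc_j$, by (2.8). The same is then true of the Clarke normals at these points. Points with $t<0$, and points with $t>0$ outside $W$, are interior to $C_k$.

In all cases, a Clarke normal to $C_k$ can be written

$$x_k^*=\sum_j(\gamma_j\,dc_j+\mu_j\nu_j)+O(|\mu|\,|t|^3), \tag{2.9}$$

where $\mu=t\gamma$ at points of $W$ and $\mu=0$ elsewhere. In the latter case we take any unit vectors $e_j$ and $p_j=0$.

*The couplings.* Consider sequences as in c). We omit the index $n$; the implied constants do not depend on it. Let $t,e_j,p_j,\nu_j$ refer to the point $x_k$. For $j<k$, let $t_j',z_j'$ be the coordinates $t,z_j$ of the point $x_j$, and put $p_j':=z_j'-t_j'e_j$. Set

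$$q_j:=x_j^*+\gamma_j\,dc_j+\mu_j\nu_j,\qquad\eta:=\Big\|\sum_ix_i^*-dt\Big\|+|\mu|\,|t|^3.$$

By (2.9), $\sum_jq_j=dt+O(\eta)$. The form $q_j$ involves only $t$ and the $j$-th block. Hence there are real numbers $\theta_j$ with

$$q_j=\theta_j\,dt+O(\eta),\qquad\sum_j\theta_j=1+O(\eta). \tag{2.10}$$

For $|u|\le2$, Lemma 2.5 b) provides a bounded vector $V\in T(C_j,x_j)$ with

$$dt(V)=1,\quad dz_j(V)=u,\quad da_j(V)=2\langle z_j',u\rangle+2t_j',\quad db_j(V)=t_j'u+z_j',\quad dc_j(V)=0.$$

Since $|e_j|=1$, substitution gives

$$\nu_j(V)=2\langle p_j'-p_j,\;u-e_j\rangle.$$

Now $\langle x_j^*,V\rangle\le0$, and $u-e_j$ may be any vector of the unit ball. Applying $q_j$ to $V$ and choosing $u$ suitably, we get

$$\theta_j+2|\mu_j|\,|p_j'-p_j|\le O(\eta). \tag{2.11}$$

Summing over $j$ and using (2.10) yields $1=O(\eta)$. The first term of $\eta$ tends to $0$. So, for large $n$, the point $x_k$ lies in $W$, the quantity $|\mu|t^3$ is bounded below by a positive constant, and $\eta=O(|\mu|t^3)$.

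By (2.11) each $\theta_j$ is bounded above by $O(\eta)$. By (2.10) it is then also bounded below by $-O(\eta)$. Therefore

$$q_j=O(|\mu|t^3),\qquad|\mu_j|\,|p_j'-p_j|=O(|\mu|t^3).$$

Choose $j$ with $|\mu_j|$ maximal, so that $|p_j'-p_j|=O(t^3)$. The equations of $C_j$ give $dc_j(x_j)=0$ and

$$\nu_j(x_j)=|p_j'|^2-2\langle p_j,p_j'\rangle=|p_j'-p_j|^2-|p_j|^2.$$

Using (2.8), we conclude that

$$|\langle x_j^*,x_j\rangle|=|\langle q_j,x_j\rangle-\mu_j\nu_j(x_j)|\ge|\mu_j|\Big(\frac{\ell^2t^2}4-O(t^3)\Big).$$

The right side is at least a positive constant times $1/t$, and so it tends to infinity. □

**Remark 2.6.** Indicator functions are continuous on their domains. For $N\ge k+1$, the indicator functions of $C_1,\dots,C_k$ therefore satisfy all the assumptions of Theorem 2.1, except that the last epigraph is $(k-2)$-retractible instead of $(k-1)$-retractible. Proximal, Fréchet and limiting normals are Clarke normals, so the rule fails for these too. For $k=N=2$ one obtains two semialgebraic subsets of $\mathbb R^9$ for which the couplings cannot even be kept bounded.

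**Remark 2.7.** Theorem 2.4 shows that the order in (i) is optimal; it does not say that (i) is necessary for a particular family of functions. We also leave open whether, for functions which are not tangentially regular, the Clarke subgradients in Theorem 2.1 can be replaced by Fréchet subgradients, even in finite dimensions.
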